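# Tight Memory–Round Trade-offs for High-Accuracy Friedkin-Johnsen Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Friedkin-Johnsen dynamics in which every agent hears one labeled random neighbor per round and keeps $S$ bits of memory. Suppose that the degree bound $d$ is large, that all self-confidence coefficients are at least $d^{-1/8}$, that $\varepsilon\le d^{-3}$, and that $S\ge C\log(1/\varepsilon)$. We prove that the worst-case number of rounds needed to give every agent expected error at most $\varepsilon$ is
$$\Theta\left(\Big(d+\frac{d^2}{S\log d}\Big)\log\frac1\varepsilon\right).$$
Thus the penalty for small memory recurs for every digit of accuracy. The lower bound allows the agents to know the graph and to cooperate arbitrarily. It holds on a directed graph with at most $1/\varepsilon$ agents, and on a much larger undirected graph. On undirected graphs in which every edge has an endpoint of degree at most $D$, and for $S\ge C\log^2 d$, cooperation replaces $d^2$ by $dD$, up to a factor $O(\log^3 d)$.

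**Keywords:** Opinion dynamics · Limited information · Time-space trade-offs

## 1 Introduction

### 1.1 Friedkin-Johnsen Model

An instance $I=(G,s,\alpha)$ of the Friedkin-Johnsen (FJ) model has $n$ agents. Agent $i$ has an internal opinion $s_i\in[0,1]$, a self-confidence coefficient $\alpha_i\in(0,1]$, and a set $N_i$ of neighbors whom she can hear. Her degree is $d_i=|N_i|$. The graph may be directed, and an agent without neighbors has $\alpha_i=1$. We write $\rho=\min_i\alpha_i$. The equilibrium is the unique solution of
$$x^*=b+Ax^*,\qquad b_i=\alpha_is_i,\qquad (Ax)_i=\frac{1-\alpha_i}{d_i}\sum_{j\in N_i}x_j.\tag{1}$$

The manuscript [1], which appears to be an early version of [2], asks how fast the expressed opinions $x(t)$ can approach $x^*$ when each agent hears one neighbor per round. In its *labeled* setting, agent $i$ receives $(j,x_j(t-1))$ at round $t$, for an independent uniform $j\in N_i$.

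Two rules of [1] lie at opposite extremes of memory. One keeps a running average and has a polynomial error bound. The other stores the last opinion heard from every neighbor, and needs a number of rounds polylogarithmic in $1/\varepsilon$. The lower bounds of [1] use stars, and its authors note that strong lower bounds are hard to obtain for unrestricted protocols, which may depend on the graph. We determine what such protocols can achieve at high accuracy when memory is their only restriction.

**Definition 1.** In an *$S$-bit protocol*, each agent $i$ carries a state in $\{0,1\}^S$ from one round to the next.

- Her initial state is a function of $s_i$.
- Her next state is a function of $s_i$, her current state, the pair $(j,x_j(t-1))$, and fresh private coins.
- Her expressed opinion is a function of $s_i$ and her state.

These functions may depend on $i$, $t$, $G$, $\alpha$ and the target accuracy. The error at round $t$ is
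$$\operatorname{err}(t)=\max_i\mathbf E\,|x_i(t)-x_i^*|.$$

An expressed opinion can encode the agent's whole state, so agents can store and relay data for one another. A lower bound on $\operatorname{err}(t)$ also bounds the measure $\mathbf E\|x(t)-x^*\|_\infty$ used in [1].

The closest earlier work concerns a single machine. An agent whose neighbors never move is a branching program in the *random-query model* of Raz and Zhan [3]. They showed that computing the XOR or the majority of $d$ bits with zero error needs $\widetilde\Omega(d^2/S)$ samples. Dinur [4] extended this to bounded error, and Garg, Sundaresan and Velusamy [5] prove further lower bounds in that model.

These bounds charge for one computation, and a star cannot force repeated charges. Its center can wait for $\Theta(S)$ leaves at a time, and with probability $1-\varepsilon$ she has summed all of them after $O(d^2\log d/S+d\log(1/\varepsilon))$ rounds. The single-machine bounds also do not cover neighbors who listen and respond.

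### 1.2 Our Results

Throughout, $\log$ has base two, $c$ and $C$ are positive absolute constants, $d$ exceeds a sufficiently large absolute constant, and $0<\varepsilon\le d^{-3}$.

**Theorem 1.** *Let $S\ge C\log(1/\varepsilon)$. There is an $S$-bit protocol such that, on every instance with degrees at most $d$ and $\rho\ge d^{-1/8}$, we have $\operatorname{err}(t)\le\varepsilon$ for all*
$$t\ge C\Big(d+\frac{d^2}{S\log d}\Big)\log\frac1\varepsilon .$$
*If $n\le1/\varepsilon$, then also $\mathbf E\|x(t)-x^*\|_\infty\le\varepsilon$ for these $t$.*

Our main result is the matching lower bound. For $1\le D\le d$, a *$(d,D)$-graph* is an undirected graph with degrees at most $d$ in which every edge has an endpoint of degree at most $D$. For $D=d$ the second condition is vacuous.

**Theorem 2.** *Let $S\ge1$ and $1\le D\le d$.*

*(a) There is a $(d,D)$-graph, with all $\alpha_i=1/2$, such that for every $S$-bit protocol and every*
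$$t\le c\Big(d+\frac{dD}{S\log d}\Big)\log\frac1\varepsilon,$$
*some $s\in\{0,1\}^n$ gives $\operatorname{err}(t)>\varepsilon$.*

*(b) If $S\ge\log(1/\varepsilon)$, the same conclusion with $D=d$ holds on a directed graph with at most $1/\varepsilon$ agents, degrees at most $d$, and $\rho=1/2$.*

Consequently, $\Omega(d/\log d)$ bits are necessary to match the worst-case speed of unlimited memory up to a constant factor, and $O(d/\log d+\log(1/\varepsilon))$ bits suffice. The full-memory rule of [1] stores $d$ opinions.

The factor $dD$ in part (a) is close to optimal, because agents of small degree can do the bookkeeping for agents of large degree.

**Theorem 3.** *Let $S\ge C(\log(1/\varepsilon)+\log^2d)$. On every $(d,D)$-graph with $\rho\ge d^{-1/8}$, there is an $S$-bit protocol with the guarantees of Theorem 1 for all*
$$t\ge C\Big(d+\frac{dD\log^2d}{S}\Big)\log\frac1\varepsilon .$$

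The lower bound starts from the idea behind Dinur's missing-element reduction [4]: a small memory does not notice that one label has stopped appearing. We silence the successive edges of a path, one after another, so that news of its first vertex never reaches its last. Moving cuts of this kind come from distributed lower bounds [6,7].

The difficulty is that each silence is noticed with constant probability. Shortening the silences enough for a union bound would cancel the gain from having many of them. The new step is Lemma 4. It conditions two coupled executions on escaping notice, and uses expansion to keep the position of the cut unpredictable in both.

The undirected graphs that give the memory term in Theorem 2(a) have girth larger than the number of rounds. We do not know whether that bound holds on undirected graphs of size $\mathrm{poly}(1/\varepsilon)$.

## 2 Bounded memory with exact sums

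Let $\eta$ be the largest power of two not exceeding $\varepsilon^2/(4d)$. Each agent keeps a provisional opinion $x_i\in[0,1]$ that is a multiple of $\eta$.

**Definition 2.** A *sweep* is a procedure of fixed length during which the provisional opinions do not change. At its end, each agent $i$ reports either a number or failure. For every $x$ and $i$, failure has probability at most $1/d$, and a number different from $\sum_{j\in N_i}x_j$ is reported with probability at most $\eta^2$.

The usual way to compute such a sum is to wait for one batch of labels at a time. Overlapping the batches saves a logarithmic factor.

**Lemma 1.** *Let $D\le d$ and $S\ge C\log(1/\varepsilon)$. An agent of degree at most $D$ can perform her part of a sweep in $O(D^2/S+D\log d)$ rounds with $S/4$ bits.*

*Proof.* Put $k=\lfloor S/100\rfloor$, so that $k\ge3\ln d$. Split the neighbors into $B=\lceil D/k\rceil$ batches of size at most $k$. Run $B+\lceil3\ln d\rceil$ epochs of $D$ rounds each. Batch number $h$ becomes *pending* at the start of epoch $h$. When the agent hears a pending neighbor, she adds that neighbor's opinion to her sum, and the neighbor ceases to be pending.

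During epoch $h'\ge h$, a neighbor $j$ of batch $h$ has age $a_j=h'-h+1$. The weight $w(J)$ of a set $J$ is the sum of its ages. The agent stores the pending set as long as its weight is at most $12k$, and otherwise fails. She also fails if anyone is pending at the end. She therefore never reports a wrong number.

At most $k$ neighbors have any given age. Hence the number of sets of weight at most $12k$ is at most
$$e^{12k}\sum_Je^{-w(J)}\le e^{12k}\prod_{a\ge1}(1+e^{-a})^k\le e^{13k}.$$
The pending set thus fits in $19k$ bits. The sum needs $O(\log(1/\varepsilon))$ more.

Consider the process without the weight limit, and let $\mathcal J$ be the pending set at the start of an epoch. For $j$ to be pending, it must have been avoided for $(a_j-1)D$ rounds. Multiplying the probabilities over rounds gives $\mathbf P[J\subseteq\mathcal J]\le\exp(-\sum_{j\in J}(a_j-1))$. Therefore
$$\mathbf E\,e^{w(\mathcal J)/2}\le\prod_{a\ge1}(1+e^{1-a/2})^k\le e^{5k},\qquad \mathbf P[w(\mathcal J)>12k]\le e^{-k}\le d^{-3}.$$
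The weight does not increase within an epoch, and there are at most $2d$ epochs. Each neighbor is pending at the end with probability at most $d^{-3}$. The failure probability is at most $3d^{-2}\le1/d$. ∎

One FJ update per sweep is not enough, since Theorem 1 requires each sweep to gain $\Omega(\log d)$ digits. We therefore use the sweep to compute the residual of (1), and solve for the correction by sampling. This is the principle of Halton's sequential Monte Carlo method [8].

**Algorithm 1** (agent $i$). Let $H=\lceil\sqrt d\,\rceil$ and $x_i=0$. Repeat the following stage $\lceil10\log_d(2/\varepsilon^2)\rceil$ times, and then express $x_i$ forever.

1. Run a sweep. On failure, set $\tilde r_i=0$. Otherwise compute $b_i+(Ax)_i-x_i$ from the reported sum, clip it to $[-1,1]$, and call it $\tilde r_i$.
2. Set $y_i=0$ and repeat the following $H$ times. Display $y_i$ for $H$ rounds, let $\bar y_i$ be the mean of the $H$ values heard, and set $y_i\leftarrow\tilde r_i+(1-\alpha_i)\bar y_i$.
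3. Replace $x_i$ by $x_i+y_i$, clipped to $[0,1]$.

The numbers $\tilde r_i$ and $y_i$ are rounded to multiples of $\eta$. Since $|y_i|\le2H$, an agent can display $y_i$ by expressing a fixed affine image of it. Apart from the sweep, the algorithm needs $O(\log(1/\varepsilon))$ bits.

**Lemma 2.** *Suppose that $\rho\ge d^{-1/8}$ and that a sweep takes $\tau$ rounds. Algorithm 1 ends after $O((\tau+d)\log_d(1/\varepsilon))$ rounds, and from then on $\operatorname{err}(t)\le\varepsilon^2$.*

*Proof.* The round count is immediate. For a random vector $Z$, write $\|Z\|=\max_i(\mathbf EZ_i^2)^{1/2}$. Minkowski's inequality gives $\|AZ\|\le(1-\rho)\|Z\|$.

At the start of a stage, let $e=x^*-x$, $\sigma=\|e\|$ and $r=b+Ax-x$. Then $e=r+Ae$, so $\|r\|\le2\sigma$. Also $|r_i|\le1$. Definition 2 and rounding give
$$\|\tilde r-r\|\le2\sigma d^{-1/2}+3\eta.$$

Let $\delta_h=\|y-e\|$ after $h$ repetitions of step 2, so that $\delta_0=\sigma$. Given $y$, the mean $\bar y_i$ is an unbiased estimate of the neighbor average, with variance at most $\frac1{Hd_i}\sum_{j\in N_i}y_j^2$. The sampling noise therefore has norm at most $\|y\|/\sqrt H\le(\delta_h+\sigma)d^{-1/4}$. Hence
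$$\begin{aligned}\delta_{h+1}&\le(1-\rho)\delta_h+(\delta_h+\sigma)d^{-1/4}+2\sigma d^{-1/2}+4\eta\\&\le\big(1-\tfrac12d^{-1/8}\big)\delta_h+3\sigma d^{-1/4}+4\eta.\end{aligned}$$
It follows that
$$\delta_H\le\big(e^{-d^{3/8}/2}+6d^{-1/8}\big)\sigma+8d^{1/8}\eta\le d^{-1/10}\sigma+d\eta.$$
Clipping cannot increase the error, so the next stage starts with error norm at most $\delta_H$. Initially $\sigma\le1$, and so after the last stage $\sigma\le\varepsilon^2/2+2d\eta\le\varepsilon^2$. ∎

Theorem 1 follows from Lemma 1 with $D=d$, Lemma 2, and the inequality $\mathbf E\|x(t)-x^*\|_\infty\le n\operatorname{err}(t)$.

## 3 Lower Bound

Fix an $S$-bit protocol. An *arc* $(u,v)$ is a pair with $u\in N_v$, and $v$ is its *listener*. The arc is *used* in a round if $v$ hears $u$ in that round. A *configuration* consists of $s\in\{0,1\}^n$ and the states of all agents. The configurations form a time-inhomogeneous Markov chain on a finite set.

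### 3.1 Silencing One Arc

We first show that all the agents together cannot notice the silence of a typical arc. The lemma holds from every starting configuration, which allows us to apply it after conditioning.

**Lemma 3.** *Let $F$ be a set of arcs whose listeners all have degree $\Delta\ge2$. Let $R$ be a set of agents that contains these listeners, and contains every agent who can hear a member of $R$. Consider an interval of at most $K\Delta$ rounds, started from any configuration $y$. Let $Q(y,\cdot)$ be the law of the final configuration, and let $Q^e(y,\cdot)$ be its law conditioned on arc $e$ being unused throughout the interval. Then*
$$\frac1{|F|}\sum_{e\in F}D_{TV}\big(Q(y,\cdot),Q^e(y,\cdot)\big)\le8\sqrt{\frac{K|R|S}{|F|}}.$$

*Proof.* Split the interval into $K$ blocks of at most $\Delta$ rounds. First consider one block, with a fixed initial configuration and with final configuration $Z$. Let $I_e$ indicate that $e$ is unused in the block. These indicators have a common mean $p\ge(1-1/\Delta)^\Delta\ge1/4$.

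Empty-bin indicators for independently thrown balls are negatively associated [9]. In particular, $\mathbf E\prod_e e^{a_eI_e}\le\prod_e\mathbf Ee^{a_eI_e}$ when all the $a_e$ have the same sign. For such $a$, Hoeffding's lemma gives $\mathbf Ee^{\langle a,I-p\rangle}\le e^{\|a\|_2^2/8}$. Splitting a general $a$ by sign and applying Cauchy–Schwarz, we get
$$\mathbf Ee^{\langle a,I-p\rangle}\le e^{\|a\|_2^2/4}.\tag{2}$$

We now use the standard argument for the level-one inequality. Fix the neighbor choices and coins of all agents outside $R$. This leaves the law of $I$ unchanged. These agents hear only one another, so their states are determined, and $Z$ takes at most $2^{|R|S}$ values.

Let $\mu(z)=\mathbf E[I-p\mid Z=z]$. Jensen's inequality and (2), with $a=2\mu(z)$, give
$$\mathbf P[Z=z]\,e^{2\|\mu(z)\|_2^2}\le e^{\|\mu(z)\|_2^2}.$$
Thus $\|\mu(z)\|_2^2\le\ln(1/\mathbf P[Z=z])$, and $\mathbf E\|\mu(Z)\|_2^2\le|R|S$. By Jensen's inequality again, this bound remains true when the outside randomness is no longer fixed.

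The law of $Z$ conditioned on $I_e=1$ has density $\lambda_e=\mathbf E[I_e\mid Z]/p$ with respect to the law of $Z$. We have shown that
$$\sum_{e\in F}\mathbf E(\lambda_e-1)^2\le16|R|S.\tag{3}$$

Now fix $e$, and let $\lambda_{e,h}$ be this density for block $h$, given the configuration at the start of that block. Under the unconditioned process, $M_h=\prod_{g\le h}\lambda_{e,g}$ is a martingale with $M_0=1$. Moreover, $M_K$ is the density of the conditioned law of the sequence of configurations at block boundaries.

Stop the martingale at the first $h$ with $M_h>2$, or at $K$ if there is none, and call the stopped value $M$. Then
$$\mathbf E(M-1)^2\le4\sum_h\mathbf E(\lambda_{e,h}-1)^2,\qquad (1-M_K)_+\le|M-1|.$$
Therefore
$$D_{TV}\big(Q(y,\cdot),Q^e(y,\cdot)\big)\le\mathbf E(1-M_K)_+\le2\Big(\sum_h\mathbf E(\lambda_{e,h}-1)^2\Big)^{1/2}.$$
Averaging over $e$, and using (3) and the concavity of the square root, proves the lemma. ∎

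### 3.2 Moving the Silent Arc

Let $L\ge1$, and let $V_0,\dots,V_L$ be sets of agents, not necessarily disjoint. For $1\le\ell\le L$, let $F_\ell\subseteq V_{\ell-1}\times V_\ell$ be a set of arcs that forms a biregular bipartite graph. Fix times $0=t_0\le\dots\le t_L=t$. *Phase* $\ell$ consists of the rounds in $(t_{\ell-1},t_\ell]$.

A *route* is a sequence $u_0,\dots,u_\ell$ with $e_h=(u_{h-1},u_h)\in F_h$ for $h\ge1$, and $u_h\ne u_{h-2}$ for $h\ge2$. We need three conditions.

- **Expansion.** Each $u\in V_{\ell-1}$ has at least 100 listeners in $F_\ell$. Moreover, every function $f$ on $V_{\ell-1}$, with mean $\bar f$, satisfies $\|\mathcal A_\ell f-\bar f\|_2\le0.01\|f\|_2$. Here $(\mathcal A_\ell f)(v)$ is the average of $f(u)$ over $(u,v)\in F_\ell$, and the norms use uniform probability measures.
- **Hiding.** For phase $\ell$, the set $F_\ell$ and every starting configuration, the average total variation distance in Lemma 3 is at most $0.01$.
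- **Isolation.** For each route $u_0,\dots,u_L$, every walk of at most $t$ arcs of $G$ from $u_0$ to $u_L$ contains $e_1,\dots,e_L$ as a subsequence.

**Lemma 4.** *Assume these conditions. Suppose that all degrees are at most $d$, that $\alpha_i\ge1/2$ on $V_0$, and that $\alpha_i=1/2$ on $V_1,\dots,V_L$. For uniformly random $s\in\{0,1\}^n$,*
$$\frac1{|V_L|}\sum_{v\in V_L}\mathbf E|x_v(t)-x_v^*|\ge\frac1{16}(8d)^{-L}.$$

*Proof.* A *witness* of level $\ell$ consists of a route $u_0,\dots,u_\ell$, a vector $s$, and all neighbor choices and coins up to round $t_\ell$, subject to $e_h$ being unused in phase $h$ for every $h\le\ell$.

A witness determines two executions with the same choices and coins. One starts from $s$, and the other from $s$ with coordinate $u_0$ flipped. Let $z$ and $z'$ be their configurations at round $t_\ell$.

Let $P_\ell$ be the true law of the configuration at round $t_\ell$, and let $U_\ell$ be uniform on $V_\ell$. We construct a random witness of each level for which there are probability measures $\nu,\nu'$ satisfying, pointwise,
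$$\operatorname{Law}(u_\ell,z)\le4\,U_\ell\otimes\nu,\qquad\operatorname{Law}(u_\ell,z')\le4\,U_\ell\otimes\nu',\qquad\nu,\nu'\le4^\ell P_\ell.\tag{4}$$
The constant in the first two inequalities does not grow with $\ell$.

At level zero, choose $u_0$ and $s$ uniformly and independently. Then (4) holds with $\nu=\nu'=P_0$.

*Extending a witness.* Draw a witness of level $\ell-1$ satisfying (4). Choose $u_\ell$ uniformly among the listeners of $u_{\ell-1}$ in $F_\ell$. Draw the randomness of phase $\ell$ conditioned on $e_\ell$ being unused.

Consider the first execution. Let $y$ and $z$ be its configurations at the start and the end of the phase, and let $\mu$ be the law of $y$. Put $\nu^+=\mu Q$, where $Q$ is the unconditioned kernel of the phase. Since $\mu\le4\nu\le4^\ell P_{\ell-1}$, we have $\nu^+\le4^\ell P_\ell$. We claim that
$$D_{TV}\big(\operatorname{Law}(u_\ell,z),\,U_\ell\otimes\nu^+\big)\le0.06.\tag{5}$$

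By biregularity, the law of $(e_\ell,y)$ is at most $4\operatorname{Unif}(F_\ell)\otimes\nu$. By Hiding, generating $z$ from $Q$ instead of $Q^{e_\ell}$ changes the law of $(u_\ell,z)$ by at most $0.04$ in total variation.

Next, let $f_y(u)\le4$ be the density of $(u_{\ell-1},y)$ with respect to $U_{\ell-1}\otimes\nu$. With respect to $U_\ell\otimes\nu$, the law of $(u_\ell,y)$ has density $\mathcal A_\ell f_y$, while $U_\ell\otimes\mu$ has density $\bar f_y$. By Expansion, these two measures are within total variation distance $0.02$. Applying $Q$ to the second coordinate cannot increase that distance. This proves (5).

Let $\mathcal B$ be the set of pairs at which $\operatorname{Law}(u_\ell,z)>2\,U_\ell\otimes\nu^+$. At least half of the probability of $\mathcal B$ is excess over $U_\ell\otimes\nu^+$. By (5), $\mathcal B$ therefore has probability at most $0.12$. The same argument for the second execution gives a measure $\nu'^+$ and a set $\mathcal B'$. The event $u_\ell=u_{\ell-2}$ has probability at most $0.01$.

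Condition on avoiding these three events, which happens with probability at least $3/4$. The result is a random witness of level $\ell$. It satisfies (4) with $\nu^+$ and $\nu'^+$, because $2\cdot\frac43\le4$.

*The last agent sees no difference.* Take any witness of level $L$. By induction on rounds, an agent's internal opinion or state can differ between the two executions only if some walk from $u_0$ to her has had its arcs used at strictly increasing rounds.

Suppose that such a walk reaches $u_L$ by round $t$. By Isolation, it uses $e_1,\dots,e_L$ at rounds $\tau_1<\dots<\tau_L\le t$. Since $e_1$ is silent in phase 1, we have $\tau_1>t_1$. If $\tau_{\ell-1}>t_{\ell-1}$, then the silence of $e_\ell$ in phase $\ell$ forces $\tau_\ell>t_\ell$. Thus $\tau_L>t$, a contradiction. Agent $u_L$ therefore expresses the same opinion in both executions.

*The equilibria differ.* All terms of $x^*=\sum_{h\ge0}A^hb$ are nonnegative. The route alone contributes at least $\frac12(2d)^{-L}$ to the coefficient of $s_{u_0}$ in $x^*_{u_L}$. Hence the errors of $u_L$ in $z$ and $z'$ sum to at least $\frac12(2d)^{-L}$. Taking expectations and using (4), we get
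$$\tfrac12(2d)^{-L}\le2\cdot4^{L+1}\cdot\frac1{|V_L|}\sum_{v\in V_L}\mathbf E|x_v(t)-x_v^*|.\qquad∎$$

### 3.3 Final Lower Bound

We use the following known fact.

**Lemma 5** ([10,11]). *For all $d\ge D\ge3$ and all $g$, there is a bipartite graph with degree $d$ on one side and $D$ on the other, with girth greater than $g$, and with second adjacency eigenvalue at most $\sqrt{d-1}+\sqrt{D-1}+1$.*

Indeed, for a uniformly random such graph with fixed degrees and growing size, the eigenvalue bound holds with probability tending to one [10]. The short cycle counts converge to independent Poisson variables [11], so the girth condition holds with probability bounded away from zero.

*Proof of Theorem 2.* In part (b), put $D=d$. Define
$$K=\Big\lfloor\frac D{2\cdot10^6\,S}\Big\rfloor,\qquad L=\Big\lfloor\tfrac13\log_d\tfrac1\varepsilon\Big\rfloor\ge1.$$

Suppose first that $K\le\log d$. Then the claimed bound is $O(d\log(1/\varepsilon))$, and the undirected star with $d$ leaves and all $\alpha_i=1/2$ proves both parts. Flipping the internal opinion of one leaf changes the center's equilibrium opinion by at least $1/(4d)$. With probability at least $e^{-2t/d}$, the center has never heard that leaf and behaves identically on the two inputs. For one of them,
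$$\operatorname{err}(t)\ge\frac{e^{-2t/d}}{8d}>\varepsilon\qquad\text{whenever } t\le\frac d4\ln\frac1\varepsilon.$$

Now suppose that $K>\log d$. It suffices to treat every $t\le LKd/2$, because
$$LKd=\Omega\left(\Big(d+\frac{dD}{S\log d}\Big)\log\frac1\varepsilon\right).$$
Since $\frac1{16}(8d)^{-L}>d^{-3L}\ge\varepsilon$, we only have to verify the conditions of Lemma 4.

*(a) The undirected graph.* Take the graph of Lemma 5 with $g=LKd+L$, and set all $\alpha_i=1/2$. Let $V_\ell$ be the side of degree $D$ for even $\ell$, and the side of degree $d$ for odd $\ell$. Let $F_\ell$ contain all arcs from $V_{\ell-1}$ to $V_\ell$. Make the even phases empty, and distribute the $t$ rounds among the odd phases, at most $Kd$ to each.

Expansion holds because $D\ge2\cdot10^6$ and the normalized second singular value is at most $3/\sqrt D$.

Hiding is trivial for empty phases. For an odd phase, apply Lemma 3 with $\Delta=d$ and with $R$ the set of all agents. Then $|R|/|F_\ell|=1/D+1/d\le2/D$, and the average distance is at most $8\sqrt{2KS/D}\le0.008$.

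For Isolation, take a walk of length at most $t$ between the ends of a route, and repeatedly delete immediate reversals. Two distinct non-backtracking walks with the same endpoints contain a cycle no longer than their total length. The girth exceeds $t+L$, so the reduced walk is the route.

*(b) The directed graph.* Put $a=\lfloor d/2\rfloor$ and $m=\lceil2L\log d\rceil$. Let the sets $V_\ell$ be disjoint copies of $\mathbb F_2^{\,m+L-\ell}$, and let $\pi$ delete the last coordinate of a vector. The number of agents is less than $2^{m+L+1}\le d^{3L}\le1/\varepsilon$.

For $1\le\ell\le L$, choose $g_{\ell,1},\dots,g_{\ell,a}\in V_\ell$ independently and uniformly. The arcs are the pairs $(u,\pi(u)+g_{\ell,i})$ with $u\in V_{\ell-1}$, and these form $F_\ell$. Set $\alpha_i=1$ on $V_0$ and $\alpha_i=1/2$ elsewhere. We require two properties of the random choice.

First, the $a^L$ sums $\sum_\ell\pi^{L-\ell}(g_{\ell,i_\ell})\in\mathbb F_2^m$ should be distinct. This fails with probability at most $a^{2L}2^{-m}\le1/4$.

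Second, every nontrivial character of $V_\ell$ should have average at most $0.01$ in absolute value over $g_{\ell,1},\dots,g_{\ell,a}$. We have $3L\log d\le\log(1/\varepsilon)\le S\le d/(2\cdot10^6)$, and so $m+L\le d/10^6$. By Hoeffding's inequality, this property fails with probability at most $2^{m+L}\cdot2e^{-a/20000}<1/2$.

Fix a choice with both properties. By the first, each $u\in V_{\ell-1}$ has exactly $a$ listeners, and each $v\in V_\ell$ has degree $\Delta=2a$. Also, at most one walk joins a given agent of $V_0$ to a given agent of $V_L$, which gives Isolation.

The operator $\mathcal A_\ell$ averages over the deleted coordinate and then over the shifts $g_{\ell,i}$. The second property and Parseval's identity give Expansion.

Finally, divide the $t$ rounds into $L$ phases of at most $K\Delta$ rounds. In phase $\ell$, apply Lemma 3 with $R=V_\ell\cup\dots\cup V_L$. Since $|R|\le2|V_\ell|$ and $|F_\ell|=\Delta|V_\ell|$, the average distance is at most $8\sqrt{2KS/\Delta}\le0.01$. This gives Hiding. ∎

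## 4 Graph Aware Protocol - Borrowed Memory

In a $(d,D)$-graph, call an agent a *hub* if her degree exceeds $D$. No two hubs are adjacent. In the following sweep, a hub's neighbors remember whether she has counted them. She remembers each of them only long enough to deliver an acknowledgment. During the sweep, the agents encode their states in their expressed opinions.

**Lemma 6.** *If $S\ge C(\log(1/\varepsilon)+\log^2d)$, then every $(d,D)$-graph has a sweep that takes $O(d\log d+dD\log^3d/S)$ rounds and uses $S/2$ bits per agent.*

*Proof.* Agents who are not hubs compute their own sums by Lemma 1. They also take part in the following procedure.

Put $k=\min\{D,\lfloor c_0S/\log^2d\rfloor\}\ge1$ for a small constant $c_0$, and put $B=\lceil D/k\rceil$. The edges incident to hubs form a bipartite graph. Split each of its vertices $i$ into $\lceil d_i/B\rceil$ copies of degree at most $B$, and apply König's edge-coloring theorem. This colors the edges with $B$ colors so that $i$ meets at most $\lceil d_i/B\rceil$ edges of each color. In particular, a non-hub meets at most $k$ edges of each color. In any round, a hub chooses an edge of a given color with probability at most $1/B+1/D\le2k/D$.

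Give each color an epoch of $\lceil4d\ln d\rceil$ rounds, and put $w=\lceil4D\ln d\rceil$. At the start of the epoch, each non-hub raises a flag for each of her edges of that color, and each hub has an empty list. The agents then follow two rules.

- Suppose that hub $v$ hears $u$, that the flag for $uv$ is raised, and that $u$ is not on her list. Then she adds $x_u$ to her sum and keeps $u$ on the list for the next $w+1$ rounds.
- If $u$ hears $v$ and finds herself on the list, she lowers the flag for $uv$.

A neighbor $u$ goes uncounted only if $v$ never hears her in the relevant epoch. She is counted twice only if she fails to hear $v$ in the $w$ rounds after her first count. Each of these events has probability at most $d^{-4}$. Thus $v$ counts every neighbor exactly once with probability at least $1-2d^{-3}$.

At any time, the length of the list is dominated by a binomial variable of mean at most $10k\ln d$. By the Chernoff bound, it exceeds $60k\ln d$ with probability at most $2^{-60k\ln d}\le d^{-40}$. The hub reports failure if this ever happens. The procedure has fewer than $d^3$ rounds, so a miscount or an overflow occurs with probability at most $1/d$. The list, with its expiry times, takes $O(k\log^2d)$ bits.

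It remains to detect miscounts, which we do with a standard polynomial fingerprint. Fix a prime $q$ between $d^3/\eta^2$ and $2d^3/\eta^2$. The hub numbers her neighbors $1,\dots,d_v$ and draws a uniform $\zeta\in\mathbb F_q$. Whenever she counts neighbor $j$, she adds $\zeta^j$ to a checksum. She reports failure unless the final checksum equals $\sum_{j=1}^{d_v}\zeta^j$.

The multiplicities $n_j$ with which the neighbors are counted are independent of $\zeta$ and smaller than $q$. If they are not all one, then $\sum_j(n_j-1)X^j$ is a nonzero polynomial over $\mathbb F_q$ of degree at most $d$. A wrong sum is therefore reported with probability at most $d/q\le\eta^2$.

The sum and the fingerprint take $O(\log(1/\varepsilon))$ bits, so $S/2$ bits suffice for suitable $c_0$ and $C$. The length of the sweep is $O(Bd\log d+D^2/S)$, which is within the claimed bound. ∎

Theorem 3 follows by using this sweep in Lemma 2.
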